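# NEARLY MINIMAX UNFOLDING OVER CONVEX CLASSES AND THE GAIN FROM NONLINEARITY IN POISSON INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Unfolding of indirectly observed, possibly binned, Poisson data is studied for an arbitrary convex class, affine folding operator and affine target. The expected number of points is at most $n$, and either the metric entropy of the target set or the number of bins grows at most polynomially. The intensities may vanish or be unbounded. The minimax squared risk is shown to equal the lower bound from Fano's lemma up to a factor $O(\log^3 n)$ for Hilbert norms, and up to $n^{o(1)}$ for all separable Banach norms. One logarithm cannot be avoided. For the nonnegative part of a Sobolev ball of smoothness $s>0$ on the $d$-dimensional torus, and compact Hilbert-valued targets, linear estimators are compared with all estimators. Over positive operators that do not increase mass, the largest ratio of the two minimax risks has exact order $1$, $\log\log n$ or $\log n$, according as $s>d/2$, $s=d/2$ or $s<d/2$.

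*Key words and phrases:* Convex class, Fano's lemma, linear estimator, metric entropy, Poisson inverse problem, rate minimaxity, stereology.

## 1. Introduction

A line drawn through a specimen that contains randomly placed balls cuts chords out of some of them. Suppose that the centers form a Poisson process and that $u(x)\,dx$ is the mean number of balls per unit volume with radius in $dx$, for $0\le x\le 1$. The half-lengths of the chords then form a Poisson process with intensity $n\mathcal Ku$, where $n$ is proportional to the length of the line and

$$(\mathcal Ku)(y)=2y\int_y^1u(x)\,dx. \tag{1.1}$$

Recovering $u$ is the Spektor-Lord-Willis (SLW) problem. Wicksell's problem, emission tomography and the unfolding of detector spectra have the same form. A Poisson process with intensity $n\mathcal Kf$ is observed, often in bins, $f$ lies in a known class $\mathcal F$, and a linear image $Tf$ is to be estimated.

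Minimax rates for such problems have been obtained for particular families of operators, by means of singular functions or wavelets (see, e.g., Johnstone and Silverman (1990, 1991) and Antoniadis and Bigot (2006)). For the SLW problem over an ellipsoid of smoothness $a>1/2$, Dudek and Szkutnik (2008), henceforth DS08, obtained the rate $n^{-2a/(2a+3)}$ with a linear estimator. Their lower bound was smaller by a logarithmic factor. They reported that a zero of the intensity blocked the usual route through Fano's lemma, and suggested that a nonlinear estimator might gain a logarithm. Szkutnik (2010) showed that for this operator and class it does not. Two questions behind those remarks concern every unfolding problem. Does Fano's lemma find the minimax rate, even when intensities vanish? How much can a nonlinear estimator gain over a Sobolev class?

Our main result, Theorem 1, answers the first question for convex classes. Let $\delta(n)$ be the largest separation of $Tf_1,\dots,Tf_M$ over finite subsets of $\mathcal F$ that satisfy Fano's condition. Assume that the expected number of points is at most $n$, and that either $T\mathcal F$ has polynomial metric entropy or there are polynomially many bins. For a Hilbert norm, the minimax squared risk then satisfies

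$$\delta(n)^2/64\le R(n)\le C(\log n)^3\,\delta(n)^2 .$$

For any separable Banach norm the same holds with the factor $\exp(C\sqrt{\log n})$. No spectral, smoothing or injectivity property of $\mathcal K$ is needed, and no pointwise bound on the intensities. The result also holds for i.i.d. samples. The upper bound is an existence statement and does not provide a practical algorithm.

Theorem 2 answers the second question, up to constants and in the worst case over operators. For nonnegative functions in a Sobolev ball of smoothness $s$ in dimension $d$, the possible gain is bounded if $s>d/2$. It has order $\log\log n$ if $s=d/2$, and order $\log n$ if $0<s<d/2$. Thus a speed-up of the kind suggested in DS08 does occur for some operators, but never above the smoothness threshold assumed there.

General descriptions of minimax rates are known in two situations. When the loss is comparable to the statistical distance between the data distributions, the rate is given by metric entropy (Le Cam (1973), Birgé (1983), Yang and Barron (1999), Neykov (2023)). Ill-posed problems violate this assumption. When the class is convex and $T$ is a real-valued linear functional, two hypotheses give the rate (Donoho and Liu (1991), Juditsky and Nemirovski (2009), Polyanskiy and Wu (2019)). They do not suffice for estimating a whole function. For general decision problems over convex models, Chen et al. (2024) place the necessary sample size between the maximum and the product of a testing complexity and a covering complexity, which can leave a polynomial gap. We know of no earlier result that closes this gap for general convex inverse problems.

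Near-optimality of linear estimators is well understood in Gaussian noise (Donoho, Liu and MacGibbon (1990), Juditsky and Nemirovski (2018), Pathak, Wainwright and Xiao (2024)). We use the duality between linear estimators and Gaussian priors from this work. The additional difficulties here are that the variance depends on $f$ and that the prior must be supported on nonnegative functions. That nonnegativity can help with sparse objects was shown by Donoho, Johnstone, Hoch and Stern (1992).

The model and the modulus $\delta(n)$ are defined in Section 2, and two lower bounds are derived in Section 3. Theorem 1 is proved in Section 4, and Theorem 2 in Section 5. A geometric lemma is proved in the Appendix.

## 2. The Model, the Modulus and Sobolev Classes

Let $\lambda$ be a $\sigma$-finite measure on a standard Borel space $\mathcal Y$, and let $\mathcal F$ be a convex subset of a real vector space. Let $\mathcal K$ be an affine map from $\mathcal F$ to the nonnegative functions in $L^1(\lambda)$, and $T$ an affine map from $\mathcal F$ to a separable Banach space. In the experiment of size $n>0$, a Poisson process with intensity $n\mathcal Kf$ is observed. Data in $N$ bins correspond to $\mathcal Y=\{1,\dots,N\}$. Put

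$$R(n)=\inf_{\hat T}\sup_{f\in\mathcal F}\mathrm E_f\|\hat T-Tf\|^2 .$$

By Jensen's inequality, randomization does not lower this risk. In Proposition 1 and in Section 4 we assume that

$$\int\mathcal Kf\,d\lambda\le1\quad\text{for all }f\in\mathcal F. \tag{2.1}$$

Any other finite bound can be absorbed into $n$.

Let $\mathsf d(a,b)=a\log(a/b)-a+b\ge0$ and $D(g,g')=\int\mathsf d(g,g')\,d\lambda$. The function $D$ is jointly convex, and $nD(g,g')$ is the Kullback-Leibler divergence between Poisson processes with intensities $ng$ and $ng'$. For $f_1,\dots,f_M\in\mathcal F$ with average $\bar f$, put $\bar D=M^{-1}\sum_iD(\mathcal Kf_i,\mathcal K\bar f)$. We use the standard inequalities

$$\bar D\le\frac1M\sum_iD(\mathcal Kf_i,g)\ \text{ for every }g,\qquad D(g,g')\le\int\frac{(g-g')^2}{g'}\,d\lambda. \tag{2.2}$$

Call $f_1,\dots,f_M$ an *$n$-system* if $M\ge2$ and $2n\bar D\le\log M$. Its *separation* is $\min_{i\ne j}\|Tf_i-Tf_j\|$. The modulus $\delta(n)$ is the supremum of the separations of all $n$-systems.

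**Lemma 1.** *Let $r\ge1$.*

a. *If $(f_i)$ is an $(n/r)$-system, then $(\bar f+(f_i-\bar f)/r)$ is an $n$-system.*

b. *$R(n)\le r^2R(rn)$.*

**Proof.** By convexity, the contraction in *a* reduces $\bar D$ by a factor of at least $r$. For *b*, fix $f_1\in\mathcal F$ and add to the data an independent Poisson process with intensity $(r-1)n\mathcal Kf_1$. The result is the experiment of size $rn$ for $f'=f_1+(f-f_1)/r\in\mathcal F$, and $Tf=Tf_1+r(Tf'-Tf_1)$. ∎

A $\rho$-net of a set is a subset within distance $\rho$ of each of its points. Let $\Delta$ be the diameter of $T\mathcal F$, and let $H(n)$ be the logarithm of the smallest size of a $\delta(n)$-net of $T\mathcal F$.

**Proposition 1.** *Under (2.1) and for $n\ge1$, one has $\Delta\le2n\delta(n)$. If there are $N$ bins, then $H(n)\le N\log(1+2\sqrt{nN})$.*

**Proof.** Every pair has $\bar D\le\log2$, so it is a $\frac12$-system. Lemma 1*a* with $r=2n$ gives the first claim.

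For the second, partition $\mathcal F$ according to the integer parts of $2\sqrt{nN(\mathcal Kf)_j}$, $j\le N$. There are at most $(1+2\sqrt{nN})^N$ cells. For two members of one cell, with intensities $g$ and $g'$, (2.2) gives

$$\bar D\le\sum_j\frac{(g_j-g'_j)^2}{2(g_j+g'_j)}\le\sum_j\Big(\sqrt{g_j}-\sqrt{g'_j}\Big)^2\le\frac1{4n}.$$

They therefore form an $n$-system, and one representative from each cell yields a $\delta(n)$-net. ∎

In particular, $H(n)$ grows at most polynomially in $n$ if the number of bins does, or if the $\varepsilon$-entropy of $T\mathcal F$ is bounded by a power of $1/\varepsilon$.

Sobolev classes will be taken on the torus $\mathbb R^d/\mathbb Z^d$. For a real function with Fourier coefficients $f_k$, let

$$\|f\|_s^2=\sum_{k\in\mathbb Z^d}(1+|k|^2)^s|f_k|^2,$$

and let $W^s$ be the corresponding Hilbert space. Fix $s>0$. The Fourier multiplier $G$ with symbol $(1+|k|^2)^{-s/2}$ is an isometry of $L^2$ onto $W^s$. It is a mixture of heat operators, so it preserves positivity. Hence every $h\in W^s$ has a majorant

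$$h^*=G|G^{-1}h|\ge|h|,\qquad\|h^*\|_s=\|h\|_s. \tag{2.3}$$

For an integer $q\ge2$, the Fejér operator $Q$, with symbol $Q_k=\prod_i(1-|k_i|/q)_+$, also preserves positivity. Put $\gamma_q=\sum_kQ_k^2(1+|k|^2)^{-s}$. The Schwarz inequality and the bound $1-Q_k\le\min(1,\sqrt d\,|k|/q)$ give

$$\|QG\psi\|_\infty^2\le\gamma_q\|\psi\|_0^2,\qquad\|h-Qh\|_0^2\le(d/q^2)^{\min(s,1)}\|h\|_s^2. \tag{2.4}$$

The sum $\gamma_q$ has order $1$, $\log q$ or $q^{d-2s}$, according as $s>d/2$, $s=d/2$ or $s<d/2$. Thus, if $q$ has the order of a positive power of $n$,

$$\log(e\gamma_q)\asymp\ell_s(n):=\begin{cases}1,&s>d/2,\\ \log\log n,&s=d/2,\\ \log n,&s<d/2.\end{cases} \tag{2.5}$$

## 3. Lower Bounds for the Minimax Risk

The first bound is the classical use of Fano's lemma (cf. Ibragimov and Has'minskii (1981)).

**Proposition 2.** *$R(n)\ge\delta(n)^2/64$.*

**Proof.** Draw the index of a member of an $n$-system uniformly. Its mutual information with the data is at most $n\bar D\le\frac12\log M$. By Fano's lemma, the error probability $p$ of any guess of the index satisfies

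$$\tfrac12\log M\le-p\log p-(1-p)\log(1-p)+p\log M.$$

Since $M\ge2$, this forces $p>1/16$. Guess the index for which $Tf_i$ is nearest to a given estimator. When the guess is wrong, the estimation error is at least half the separation. ∎

The second bound is needed in Section 5. It allows a Gaussian prior to be used even if it fits into the class only with probability $3/4$. Matrix inequalities refer to the positive semidefinite order, and $0/0=0$.

**Proposition 3.** *Let $\mathcal K$ and $T$ be linear, with $T$ Hilbert-valued. Let $Vz=\sum_{i\le m}z_iv_i$, and let $Z\subset\mathbb R^m$ be a compact, convex, symmetric set of standard Gaussian measure at least $3/4$. Suppose that, for some $f_*$ and some $g_*\ge0$,*

$$f_*+Vz\in\mathcal F\quad\text{and}\quad\mathcal K(f_*+Vz)\ge g_*\qquad\text{for all }z\in2Z,$$

*and that each $|\mathcal Kv_i|$ is at most a constant multiple of $g_*$. Then, with $J_{ij}=n\int\mathcal Kv_i\,\mathcal Kv_j/g_*\,d\lambda$,*

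$$R(n)\ge\tfrac16\operatorname{tr}\big[TV(\mathrm{Id}+J)^{-1}(TV)^*\big].$$

**Proof.** The set $Z$ is an intersection of symmetric slabs. Each has Gaussian measure at least $3/4$, and hence half-width greater than one. So $Z$ contains the unit ball, and $\chi(z)=(1-\operatorname{dist}(z,Z))_+$ is supported in $2Z$.

Take the prior with density proportional to $\chi^2$ with respect to the standard Gaussian measure $\mu$. The gradient of $\chi$ has norm at most one and vanishes almost everywhere on $Z$. The Fisher information of the prior in a unit direction $e$ is therefore

$$\frac{4\int\big(\partial_e\chi-\frac12\langle z,e\rangle\chi\big)^2d\mu}{\int\chi^2d\mu}\le\frac{4(\frac12+\frac12)^2}{3/4}<6.$$

The Fisher information matrix of the data is at most $J$ on $2Z$. The matrix van Trees inequality (cf. Gill and Levit (1995)) bounds the Bayes error covariance from below by the inverse of the sum of the prior information and the average data information. For the posterior mean $\hat z$ it gives

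$$\mathrm E(\hat z-z)(\hat z-z)^\top\ge(6\,\mathrm{Id}+J)^{-1}\ge\tfrac16(\mathrm{Id}+J)^{-1}.$$

The Bayes estimator of the target is $Tf_*+TV\hat z$, and the claim follows. ∎

## 4. Upper Bounds and the Minimax Rate

The upper bound is first proved for an arbitrary prior. We start with a fine description of $Tf$, supplied by an oracle, and repeatedly replace it by a shorter one, until it can be guessed from the data. The chain rule for mutual information is used to find a moment at which new data say little about the description. That device appears in Yang and Barron (1999) and, in another setting, in Montanari (2008). The new point is that, by convexity, the conditional means of $f$ given the description belong to $\mathcal F$, so the modulus can be used to compress them.

Call $\omega:[0,\infty)\to[0,\infty)$ a *profile for $n$* if it is concave and nondecreasing, and every $n$-system with $M$ members has squared separation at most $\omega(\log M)$. The constant $\delta(n)^2$, if finite, is a profile. By Lemma 1*a*, if $\omega$ is a profile for $n$ and $r\ge1$, then $r^2\omega$ is a profile for $n/r$. As in Proposition 1,

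$$\Delta^2\le4n^2\omega(1)\qquad\text{for }n\ge1. \tag{4.1}$$

Shannon entropy, in natural units, is denoted by $\operatorname{Ent}$.

**Lemma 2.** *Let $\omega$ be a profile for $n$. Let $\phi$ be a random element of $\mathcal F$ with finitely many values and mean $\bar\phi$, and put $x=n\,\mathrm ED(\mathcal K\phi,\mathcal K\bar\phi)$. There is a function $U$ of $\phi$, with values in $T\mathcal F$, such that*

$$\operatorname{Ent}(U)\le9x,\qquad\mathrm E\|T\phi-U\|^2\le10\,\omega(1+x).$$

**Proof.** Put $X=nD(\mathcal K\phi,\mathcal K\bar\phi)$ and $t=\min(1,1/(2X))$. By (2.2) and convexity, the pair $\bar\phi$, $\bar\phi+t(\phi-\bar\phi)$ has $2n\bar D\le tX\le1/2$. It is thus an $n$-system, so

$$\|T\phi-T\bar\phi\|^2\le\omega(1)\max(1,4X^2). \tag{4.2}$$

If $x=0$, take $U=T\bar\phi$. Otherwise put $\kappa=\max(1,\log(1/x))$.

On $\{X\le\kappa\}$ set $U=T\bar\phi$. By (4.2), this event contributes at most $4\omega(1)$ to the mean squared error. This is immediate if $\kappa=1$. If $\kappa>1$, it follows from $\mathrm E[X^2;X\le\kappa]\le\kappa x\le1/e$.

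Group the remaining values of $\phi$ according to $k=\lceil X\rceil$, and note that $\kappa<k\le2X$. In group $k$, choose greedily a maximal subset whose images under $T$ have mutual squared distances greater than $\omega(3k)$. It has at most $e^{2k}$ elements. Indeed, $M=\lceil e^{2k}\rceil$ such elements would satisfy $2n\bar D\le2k\le\log M\le3k$, contradicting the definition of a profile. Let $U$ be the chosen image in this group that is nearest to $T\phi$. The squared error is at most $\omega(6X)\le6\omega(X)$. By Jensen's inequality, these groups contribute at most $6\omega(x)$.

To bound the entropy, give weight $e^{-4k}$ to each element chosen in group $k$, and weight $1-1.2e^{-2\kappa}$ to the event $\{X\le\kappa\}$. The weights sum to at most one. The entropy is at most the expected negative logarithm of the weight, so

$$\operatorname{Ent}(U)\le8x-\log(1-1.2e^{-2\kappa})\le8x+e^{-\kappa}\le9x.\qquad∎$$

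Now let $f$ be drawn from a finitely supported prior on $\mathcal F$. Given $f$, take a Poisson process on $[0,\infty)\times\mathcal Y$ with intensity $dt\,\mathcal Kf\,d\lambda$. Let $\mathcal N_t$ be its restriction to times up to $t$. Observing $\mathcal N_t$ is equivalent to the experiment of size $t$.

A *description at time $t$* is a measurable function $U$ of $(f,\mathcal N_t)$ with values in $T\mathcal F$. Given $\mathcal N_t$, it takes finitely many values. Its error is $\epsilon(U)=(\mathrm E\|Tf-U\|^2)^{1/2}$.

**Lemma 3.** *Let $\omega$ be a profile for $n$, let $A,r\ge1$, and let $U$ be a description at time $t$ with $\operatorname{Ent}(U|\mathcal N_t)=h$. There is a description $U'$ at a nonrandom time $t'\in[t,t+10An/r]$ such that $\operatorname{Ent}(U'|\mathcal N_{t'})\le h/A$ and*

$$\epsilon(U')\le2\epsilon(U)+\big(10r^2\omega(1+h)\big)^{1/2}. \tag{4.3}$$

*For a Hilbert norm, one also has*

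$$\epsilon(U')^2\le\epsilon(U)^2+10r^2\omega(1+h). \tag{4.4}$$

**Proof.** If $h=0$, take $U'=U$ and $t'=t$. Otherwise put $m=10An/r$ and cut $(t,t+m]$ into intervals of equal length $\tau$. The conditional mutual information $I(U;\mathcal N_{t+m}|\mathcal N_t)$ is at most $h$. By the chain rule, one of the intervals, $(t',t'+\tau]$ say, satisfies

$$I(U;\mathcal N_{t'+\tau}|\mathcal N_{t'})\le h\tau/m. \tag{4.5}$$

Put $\phi=\mathrm E[f|U,\mathcal N_{t'}]$ and $\bar\phi=\mathrm E[f|\mathcal N_{t'}]$. Both belong to $\mathcal F$, by convexity.

The left side of (4.5) is the expected divergence between two conditional laws of the points arriving in $(t',t'+\tau]$: the law given $(U,\mathcal N_{t'})$, and the law given $\mathcal N_{t'}$. Write this divergence as the integral of the nonnegative function $\mathsf d$ of the two densities, and keep only the configurations with exactly one point.

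Given $f$, the new points are independent of $(U,\mathcal N_{t'})$, and a single point at $y$ has density $\tau\,\mathcal Kf(y)\exp(-\tau\int\mathcal Kf\,d\lambda)$. By (2.1) and the affinity of $\mathcal K$, the two conditional densities are therefore $\tau\alpha\mathcal K\phi$ and $\tau\beta\mathcal K\bar\phi$, where $\alpha$ and $\beta$ are functions with values in $[e^{-\tau},1]$. For such values,

$$\mathsf d(\alpha a,\beta b)=\alpha\,\mathsf d(a,b)+\alpha a\log(\alpha/\beta)+(\beta-\alpha)b\ge e^{-\tau}\mathsf d(a,b)-\tau(a+b).$$

Hence (4.5) gives $e^{-\tau}\mathrm ED(\mathcal K\phi,\mathcal K\bar\phi)-2\tau\le h/m$. If $\tau$ was chosen small enough, then

$$\frac nr\,\mathrm ED(\mathcal K\phi,\mathcal K\bar\phi)\le\frac nr\cdot\frac{10h}{9m}=\frac h{9A}.$$

Apply Lemma 2 to the conditional law of $\phi$ given $\mathcal N_{t'}$, with size $n/r$ and profile $r^2\omega$. Call the result $U'$. It is measurable if the finitely many choices in that lemma follow a fixed ordering of the support of the prior. Averaging over $\mathcal N_{t'}$ and using the concavity of $\omega$, we obtain

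$$\operatorname{Ent}(U'|\mathcal N_{t'})\le h/A,\qquad\mathrm E\|T\phi-U'\|^2\le10r^2\omega(1+h).$$

Since $T\phi-U=\mathrm E[Tf-U|U,\mathcal N_{t'}]$, we have $\epsilon(T\phi)\le2\epsilon(U)$, which proves (4.3). In a Hilbert space, $T\phi$ is the orthogonal projection of $Tf$ onto the functions of $(U,\mathcal N_{t'})$, and both $U$ and $U'$ are such functions. Thus $\epsilon(T\phi)\le\epsilon(U)$ and $\epsilon(U')^2=\epsilon(T\phi)^2+\mathrm E\|T\phi-U'\|^2$, which proves (4.4). ∎

A description of small entropy can be turned into an estimator. We use the minimax theorem of Fan (1953): for a convex-concave function on a product of two convex sets, the infimum and supremum may be interchanged if one set is compact and the function is continuous in that variable.

**Lemma 4.** *Suppose that $T\mathcal F$ has a finite $\rho$-net. Suppose that, for every finitely supported prior, there is a description $U$ at some time $t\le t_0$ with $\epsilon(U)\le\epsilon_0$ and $\operatorname{Ent}(U|\mathcal N_t)\le n^{-2}$. Then $R(t_0)^{1/2}\le\epsilon_0+\Delta/n+\rho$.*

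**Proof.** Let $\hat U$ be a most probable value of $U$ given $\mathcal N_t$. For any probability vector, $1-\max p_i\le-\log\max p_i\le\operatorname{Ent}(p)$. Hence $\mathrm P(\hat U\ne U)\le n^{-2}$. Rounding $\hat U$ to the net gives an estimator whose Bayes risk is at most $(\epsilon_0+\Delta/n+\rho)^2$.

The data distributions are dominated by the law of a Poisson process with a strictly positive integrable intensity. Randomized rules with values in the finite net therefore form a convex, weak-$*$ compact set. Each Bayes risk is affine and continuous on this set. The minimax theorem gives one rule that satisfies the same bound for all $f\in\mathcal F$. ∎

**Proposition 4.** *Let the norm be Hilbertian, let $n\ge1$, and let $\omega$ be a profile for $n$. Suppose that $T\mathcal F$ has an $\omega(1+H)^{1/2}$-net with at most $e^H$ points, and put $L=\lceil\log(en^2(1+H))\rceil$. Then, with an absolute constant $C$,*

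$$R(n)\le C\Big(\sum_{j=0}^{L-1}\omega(1+He^{-j})^{1/3}\Big)^3 .$$

**Proof.** By (4.1), we may assume $\omega(1)>0$. Put

$$\omega_j=\omega(1+He^{-j}),\qquad r_j=(\omega_0/\omega_j)^{1/3}\ge1,\qquad S=\sum_{j<L}1/r_j\ge1.$$

Fix a finitely supported prior. Let $U_0$ be the net point nearest to $Tf$. This is a description at time zero, with entropy at most $H$ and $\epsilon(U_0)^2\le\omega_0$.

Apply Lemma 3 successively, with $A=e$ and $r=r_0,\dots,r_{L-1}$. After $j$ steps the conditional entropy is at most $He^{-j}$. After $L$ steps it is at most $n^{-2}$, the time used is at most $10enS\le28nS$, and by (4.4)

$$\epsilon(U_L)^2\le\omega_0+10\sum_{j<L}r_j^2\omega_j=\omega_0+10\,\omega_0S.$$

Lemma 4 and (4.1) give $R(28nS)\le49\,\omega_0S$. Lemma 1*b* then gives $R(n)\le28^2\cdot49\,\omega_0S^3$, as required. ∎

We can now state the main result.

**Theorem 1.** *Let $\mathcal F$ be convex, let $\mathcal K$ and $T$ be affine, and assume (2.1). Let $n\ge1$, suppose that $\delta(n)$ and $H(n)$ are finite, and put $L=\lceil\log(en^2(1+H(n)))\rceil$. There is an absolute constant $C$ for which the following hold.*

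a. *For a Hilbert norm, $\ \delta(n)^2/64\le R(n)\le CL^3\delta(n)^2$.*

b. *For any separable Banach norm, $\ \delta(n)^2/64\le R(n)\le e^{C\sqrt L}\,\delta(n)^2$.*

*Moreover, $L=O(\log n)$ if $T\mathcal F$ has polynomial metric entropy, or if the number of bins is at most a power of $n$.*

**Proof.** The lower bounds are Proposition 2, and the last assertion follows from Proposition 1. The upper bound in *a* is Proposition 4 with $\omega\equiv\delta(n)^2$.

For *b*, start from the same $U_0$ and apply Lemma 3 $p=\lceil\sqrt L\rceil$ times, with this constant profile, $r=1$ and $A=e^{\sqrt L}$. The final entropy is at most $H(n)e^{-L}\le n^{-2}$, and the time used is at most $10Apn$. By (4.3), the final error is at most $2^p(1+\sqrt{10})\delta(n)$. Lemma 4 gives $R(10Apn)^{1/2}\le8\cdot2^p\delta(n)$. By Lemma 1*b*, $R(n)\le(80Ap2^p)^2\delta(n)^2$. ∎

The theorem covers the SLW problem with any polynomial number of bins and any convex class of size distributions with bounded number density. The class may combine smoothness, monotonicity and moment constraints. Estimation of mixing distributions is covered by the following variant.

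**Corollary 1.** *Suppose in addition that every $\mathcal Kf$ is a probability density. Then Theorem 1 also holds, with a larger $C$, for the minimax risk based on $n$ independent observations from $\mathcal Kf$.*

**Proof.** The proof of Proposition 2 is unchanged. For the upper bound, draw a Poisson variable with mean $n/2$, conditioned to be at most $n$. The conditioning event has probability at least $1/2$. Apply an estimator for the Poisson experiment of size $n/2$ to that many observations. This bounds the minimax risk by $2R(n/2)\le8R(n)$. ∎

The logarithms disappear when small systems are sufficiently less separated than large ones. Suppose that $T\mathcal F$ has a $\rho$-net with at most $e^H$ points, and that $\omega(k)=\rho^2(k/H)^b$ is a profile, with $H\ge1$ and $0<b\le1$. For a Hilbert norm, Proposition 4 gives

$$R(n)\le C_b\,\rho^2(1+L^3H^{-b}).$$

This is $O(\rho^2)$ when $H$ has the order of a positive power of $n$.

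In general, however, one logarithm is needed in Theorem 1*a*. We do not know whether the power three can be lowered.

**Proposition 5.** *On the circle, let $\mathcal F=\{f\ge0:\|f\|_1\le1\}\subset W^1$, let $\mathcal K$ and $T$ be identities, and measure the error in $\|\cdot\|_{-1/2}$. Then $\delta(n)^2=O(1/n)$, whereas $R(n)\ge c\,n^{-1}\log n$ for large $n$.*

**Proof.** Members of $\mathcal F$ are bounded by two, so $D(f,f')\ge\|f-f'\|_0^2/4$. In an $n$-system, the average of $\|f_i-\bar f\|_0^2$ is thus at most $2n^{-1}\log M$. For $M\le4$, this bounds the separation by $O(n^{-1/2})$.

For $M>4$, at least $M/2$ members lie in an $L^2$-ball of radius $2(n^{-1}\log M)^{1/2}$. The unit ball of $L^2$ has $\varepsilon$-entropy $O(\varepsilon^{-2})$ in $\|\cdot\|_{-1/2}$. So it is covered by at most $\sqrt M<M/2$ balls of radius $O((\log M)^{-1/2})$. Two members are therefore within $O(n^{-1/2})$ of each other.

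For small $c_1$, the functions $\frac12+c_1n^{-1/2}\sum_{1\le k\le n^{1/3}}\pm\cos2\pi kx$ belong to $\mathcal F$ and exceed $1/4$. Data distributions for sign patterns that differ in one place have divergence $O(c_1^2)$. The cosines are orthogonal in the loss norm, so Assouad's lemma bounds $R(n)$ from below by a multiple of $n^{-1}\sum_{k\le n^{1/3}}1/k$. ∎

## 5. Linear Estimators and the Gain from Nonlinearity

Theorem 1 cannot decide questions about single logarithms. For Sobolev classes a separate argument gives a sharp answer.

In this section $\mathcal K$ is a *positive contraction* from $L^1$ of the torus to $L^1(\lambda)$. That is, it is linear, and $f\ge0$ implies $\mathcal Kf\ge0$ and $\int\mathcal Kf\,d\lambda\le\int f$. This covers independent displacement, loss and binning of points. The target $T$ is a compact operator from $W^s$ to a Hilbert space, for example the embedding into $L^2$. For a nonnegative $f_0\in W^s$, put

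$$\mathcal B=\{f:\|f-f_0\|_s\le1\},\qquad\mathcal B_+=\{f\in\mathcal B:f\ge0\}.$$

Other radii are obtained by rescaling $n$. A *linear estimator* has the form $a_0+n^{-1}\sum_ia(Y_i)$, where the $Y_i$ are the observed points. Its mean is $a_0+\int a\,\mathcal Kf\,d\lambda$ and its variance is $n^{-1}\int\|a\|^2\mathcal Kf\,d\lambda$. Let $R_{\rm lin}(n)$ be the minimax risk among linear estimators.

**Theorem 2.** *Let $s>0$, and let $\ell_s$ be as in (2.5). There are positive constants $c$ and $C$, depending only on $s$ and $d$, for which the following hold.*

a. *For all such $\mathcal K$, $T$ and $f_0$, every convex $\mathcal F$ with $\mathcal B_+\subset\mathcal F\subset\{f\in\mathcal B:\mathcal Kf\ge0\}$, and all $n\ge16$,*
$$R(n)\le R_{\rm lin}(n)\le C\,\ell_s(n)R(n).$$

b. *Let $s\le d/2$, $f_0=0$ and $\mathcal F=\mathcal B_+$, and let the loss be $\|\hat f-f\|_0^2$. For every sufficiently large $n$, there is a positive contraction with finitely many bins for which*
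$$R_{\rm lin}(n)\ge c\,\ell_s(n)R(n). \tag{5.1}$$
*There is also a single positive contraction, with countably many bins, for which (5.1) holds along a sequence $n\to\infty$.*

Part *a* applies to nonperiodic problems as well. For the SLW problem, identify $[0,1]$ with half of the circle, let $\mathcal K$ and $T$ ignore the other half, and require nonnegativity only on $[0,1]$. For $s>1/2$, linear estimators are then minimax up to a constant that does not depend on the binning or on $T$.

**Proof of Theorem 2*a*.** Let $a$ range over bounded measurable functions with finite-dimensional range, and define the compact operator $B_ah=Th-\int a\,\mathcal Kh\,d\lambda$. For an operator $\Sigma\ge0$ on $W^s$ with trace at most one, and a function $u\ge0$ with $\|u\|_s\le1$, put

$$\Psi(a;\Sigma,u)=\operatorname{tr}(B_a\Sigma B_a^*)+\frac1n\int\|a\|^2\,\mathcal K(f_0+u)\,d\lambda.$$

Choose $a_0$ so that the estimator is unbiased at $f_0$. By (2.3), its risk at $f_0+h\in\mathcal F$ is at most $\Psi(a;h\otimes h,h^*)$.

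The function $\Psi$ is convex in $a$. It is affine and continuous in $(\Sigma,u)$ for the weak-$*$ and weak topologies, in which these pairs form a compact set. By the minimax theorem, there is a pair $(\Sigma,u)$ such that

$$R_{\rm lin}(n)\le\Psi(a;\Sigma,u)\quad\text{for every }a. \tag{5.2}$$

Let $\xi$ be a centered Gaussian element of $W^s$ with covariance $\Sigma$, and put $g_*=\mathcal K(f_0+u+1)$. Take $q=\lceil\sqrt d\,n^{1/(2\min(s,1))}\rceil$, so that $\|h-Qh\|_0^2\le\|h\|_s^2/n$ by (2.4).

We first dispose of $\xi-Q\xi$. Positivity gives $(\mathcal Kh)^2\le\mathcal K1\cdot\mathcal K(h^2)$, and hence

$$\int\frac{(\mathcal Kh)^2}{\mathcal K1}\,d\lambda\le\|h\|_0^2. \tag{5.3}$$

Suppose that $\|h\|_s\le1$ and $\|h\|_0^2\le1/n$. The two functions $f_0+(1+h^*\pm h)/3$ belong to $\mathcal B_+$. By (2.2) and (5.3), they have $2n\bar D\le2/3<\log2$. Proposition 2 then gives $\|Th\|^2\le144R(n)$. This bound, together with the Schwarz inequality and (5.3), yields

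$$\mathrm E\|T(\xi-Q\xi)\|^2\le144R(n),\qquad\mathrm E\Big\|\int a\,\mathcal K(\xi-Q\xi)\,d\lambda\Big\|^2\le\frac1n\int\|a\|^2g_*\,d\lambda.$$

Since $\operatorname{tr}(B_a\Sigma B_a^*)=\mathrm E\|B_a\xi\|^2$, it follows from (5.2) that

$$R_{\rm lin}(n)\le4\Big(\mathrm E\|B_aQ\xi\|^2+\frac1n\int\|a\|^2g_*\,d\lambda\Big)+432R(n). \tag{5.4}$$

If $Q\xi=0$, taking $a=0$ finishes the proof. Otherwise write $Q\xi=Vz=\sum_{i\le m}z_iv_i$, with $z$ standard Gaussian and the $v_i$ linearly independent trigonometric polynomials. Then $|\mathcal Kv_i|\le\|v_i\|_\infty g_*$. Define $J$ as in Proposition 3, and take

$$a=n\,TV(\mathrm{Id}+J)^{-1}(\mathcal Kv_1,\dots,\mathcal Kv_m)^\top/g_* .$$

For this $a$ one has $B_aV=TV(\mathrm{Id}+J)^{-1}$, and the bracket in (5.4) equals

$$P=\operatorname{tr}\big[TV(\mathrm{Id}+J)^{-1}(TV)^*\big].$$

It remains to fit a multiple of $Q\xi$ into the nonnegative functions. Put $\psi=G^{-1}\xi$ and $\sigma(x)^2=\mathrm E\psi(x)^2$, so that $\|\sigma\|_0\le1$. Let

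$$A^2=2\log(e\gamma_q),\qquad\zeta=(|\psi|-A\sigma)_+,\qquad w=QG\sigma.$$

Then $w\ge0$ and $\|w\|_s\le1$. A standard normal variable $Y$ satisfies $\mathrm E(|Y|-A)_+^2\le e^{-A^2/2}$, so $\gamma_q\mathrm E\|\zeta\|_0^2\le1$. By positivity and (2.4),

$$|Q\xi|\le QG|\psi|\le Aw+\gamma_q^{1/2}\|\zeta\|_0 .$$

Markov's inequality, used twice, shows that the compact, convex, symmetric set

$$Z=\{z:\ \|Vz\|_s\le3,\ \ |Vz|\le3A(w+1)\text{ pointwise}\}$$

has Gaussian measure at least $7/9$. For $z\in2Z$, the function

$$f_0+\frac15\Big(u+1+(w+1)+\frac{Vz}{6A}\Big)$$

belongs to $\mathcal B_+$ and is at least $(f_0+u+1)/5$.

Apply Proposition 3 with $V/(30A)$ and $g_*/5$. The corresponding matrix is $5J/(30A)^2\le J$, so $R(n)\ge P/(5400A^2)$. Together with (5.4) and (2.5), this proves part *a*. ∎

The operators in part *b* are built for the purpose. Each strongly damps one subspace and transmits its orthogonal complement well. Once the well-transmitted component is known, the constraint $f\ge0$ confines the other component to a small set. The following lemma, proved in the Appendix, makes this precise. On $\mathbb R^M$ we use the norm $|v|_M=(M^{-1}\sum_iv_i^2)^{1/2}$ and the coordinatewise order.

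**Lemma 5.** *Put $k=\lfloor M^{1/4}\rfloor$ and $m=k^2$. There is an absolute constant $C_1$ such that, for large $M$, some $3m$-dimensional subspace $E\subset\mathbb R^M$ has the following property. For every $b$ with $|b|_M\le3$, there is a subspace $E_b\subset E$ of dimension at most $k$ such that*

$$v\in E,\quad|v|_M\le2,\quad b+v\ge0\qquad\Longrightarrow\qquad\operatorname{dist}(v,E_b)^2\le C_1/\log M.$$

**Proof of Theorem 2*b*.** Orthogonality and projections refer to $W^s$ throughout. Let $u_1=1,u_2,\dots$ be a finite or infinite orthonormal sequence of real trigonometric polynomials. Write $\langle f,u_j\rangle_s=\int fb_j$, where $b_j$ is again a trigonometric polynomial. Given numbers $0<\tau_j\le1/\|b_j\|_\infty$, and with $p_j=1/(j(j+1))$, define two bins for each $j$ by

$$(\mathcal Kf)_{j\pm}=\frac{p_j}2\int f\,(1\pm\tau_jb_j).$$

This is a positive contraction. If $n_{j\pm}$ are the counts, the statistics $\hat\theta_j=(n_{j+}-n_{j-})/(np_j\tau_j)$ are independent. For $f\in\mathcal B_+$ they satisfy

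$$\mathrm E\hat\theta_j=\langle f,u_j\rangle_s,\qquad\operatorname{Var}\hat\theta_j\le1/(np_j\tau_j^2).$$

We show that any initial segment $(u_j,\tau_j)_{j\le N_0}$ has, for every large $n$, a finite extension for which (5.1) holds at that $n$, however the sequence is continued. The first assertion of *b* is the case $N_0=1$. The second follows by repeating the extension.

*Construction.* Let $q=\lfloor n^\varepsilon\rfloor$, with a small $\varepsilon=\varepsilon(s,d)>0$, and let $M=\lfloor(\gamma_q/2)^{1/2}\rfloor$. By (2.5), $\log M\asymp\ell_s(n)\to\infty$. Define $e_x\in W^s$ by

$$\langle f,e_x\rangle_s=\gamma_q^{-1/2}(Qf)(x).$$

Then $\|e_x\|_s=1$. The inner product $\langle e_x,e_y\rangle_s$ is $\gamma_q^{-1}$ times the kernel of $G^2Q^2$. It is therefore nonnegative and has average $1/\gamma_q$.

A random choice of $M$ points thus yields vectors $e_1,\dots,e_M$ with $\sum_{i\ne j}\langle e_i,e_j\rangle_s\le M^2/\gamma_q\le1/2$. Their Gram matrix has spectrum in $[1/2,3/2]$. The map $\Lambda f=(\sqrt M\langle f,e_i\rangle_s)_{i\le M}$ sends nonnegative functions to nonnegative vectors, and $|\Lambda f|_M^2\le\frac32\|f\|_s^2$. On the span of the $e_i$ it is a bijection onto $\mathbb R^M$, with $|\Lambda f|_M^2\ge\frac12\|f\|_s^2$. Denote the inverse of this bijection by $\Lambda^{-1}$.

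Take $k$, $m$ and $E$ from Lemma 5. For large $n$ we have $m\ge N_0$. So $\Lambda^{-1}E$ contains a $2m$-dimensional subspace orthogonal to $u_1,\dots,u_{N_0}$. This in turn contains an $m$-dimensional subspace $X$ on which

$$\|w\|_0=\rho\|w\|_s$$

for some constant $\rho$. To obtain $X$, diagonalize $\|\cdot\|_0^2$, let $\rho^2$ be a median eigenvalue, and combine each of the $m$ lowest eigenvectors with one of the $m$ highest in a suitable proportion. All frequencies in $X$ have maximum norm less than $q$, so $(1+dq^2)^{-s}\le\rho^2\le1$.

Let $\mathcal P$ be the space of trigonometric polynomials with frequencies of maximum norm less than $q^2$, and let $N=\dim\mathcal P$. For large $n$, extend the given $u_j$ to an orthonormal basis of $\mathcal P$ in which $u_j$, $j\in\mathcal J$, span $X$. By the Schwarz inequality, $\|b_j\|_\infty\le\beta:=N^{1/2}(1+dq^4)^{s/2}$ for $j\le N$. Put

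$$\tau_j^2=m/(np_j)\ \text{ for }j\in\mathcal J,\qquad\tau_j=1/\beta\ \text{ for the other new indices}.$$

The numbers $N$, $\beta$, $M$ and $1/\rho$ are bounded by fixed powers of $q$. Hence, for small $\varepsilon$ and large $n$, we have $\tau_j\le1/\beta$ on $\mathcal J$, and

$$\eta:=\sum_{j\le N,\ j\notin\mathcal J}\frac1{np_j\tau_j^2}\le n^{-1/2}\le\frac{\rho^2}{M^2}. \tag{5.5}$$

*Linear estimators.* Suppose that a linear estimator, with bin weights $a_{j\pm}$ and mean $a_0+Sf$, has maximum risk less than $\rho^2/16$. Splitting $G^{-1}u_j$ into its positive and negative parts writes $u_j$ as a difference of two members of $\mathcal B_+$. Comparing the biases at these two members gives $\|Su_j-u_j\|_0\le\rho/2$. Thus $\|Su_j\|_0\ge\rho/2$ for $j\in\mathcal J$.

For these $j$ we have $\int u_j=\int b_j=0$, so $Su_j=p_j\tau_j(a_{j+}-a_{j-})/2$. The variance at $f=1$ is then at least

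$$\sum_{j\in\mathcal J}\frac{p_j}{4n}\|a_{j+}-a_{j-}\|_0^2=\frac1m\sum_{j\in\mathcal J}\|Su_j\|_0^2\ge\frac{\rho^2}4 .$$

This is a contradiction. Therefore $R_{\rm lin}(n)\ge\rho^2/16$.

*A nonlinear estimator.* Write $f=w+h+h'$, with $w\in X$, $h\in\mathcal P\ominus X$ and $h'\perp\mathcal P$. Then $\Lambda h'=0$ and $\|h'\|_0^2\le q^{-4s}$.

Let $\hat h$ be the projection of $\sum_{j\le N,\,j\notin\mathcal J}\hat\theta_ju_j$ onto the unit ball, so that $\mathrm E\|\hat h-h\|_s^2\le\eta$. Put $b=\Lambda\hat h+(1,\dots,1)$, and note that $|b|_M\le3$. Let $\hat X$ be the image of $\Lambda^{-1}E_b$ under the projection onto $X$. Its dimension is at most $k$. Let $\hat w$ be the projection of $\sum_{j\in\mathcal J}\hat\theta_ju_j$ onto $\hat X$. The estimator is $\hat f=\hat w+\hat h$.

Outside an event of probability at most $M\eta$, we have $\|\hat h-h\|_s\le M^{-1/2}$, and hence $b+\Lambda w\ge\Lambda f\ge0$. Lemma 5 then gives $\operatorname{dist}(w,\hat X)^2\le2C_1/\log M$. On the exceptional event, this squared distance is at most one. The $\hat\theta_j$, $j\in\mathcal J$, are independent of each other and of $\hat X$, and have variances at most $1/m$. Consequently,

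$$\mathrm E\|\hat w-w\|_s^2\le\frac{2C_1}{\log M}+M\eta+\frac km .$$

By (5.5) and the lower bound on $\rho$,

$$\mathrm E\|\hat f-f\|_0^2\le3\rho^2\,\mathrm E\|\hat w-w\|_s^2+3\eta+3q^{-4s}\le\frac{C\rho^2}{\log M}$$

for large $n$, uniformly over $f\in\mathcal B_+$. Since $\log M\asymp\ell_s(n)$, (5.1) follows. ∎

## Appendix

**Proof of Lemma 5.** The facts about Gaussian matrices used here can be found in Vershynin (2018). Let $\Gamma$ be an $M\times3m$ matrix of independent standard normal variables. Since $m=o(M)$, with probability tending to one,

$$\|z\|/2\le|\Gamma z|_M\le2\|z\|\quad\text{for all }z\in\mathbb R^{3m}, \tag{A.1}$$

where $\|\cdot\|$ is the Euclidean norm. For $z_1,\dots,z_k$ in the ball of radius four, put

$$Y(z_1,\dots,z_k)=\frac1M\sum_{i=1}^M\max_{j\le k}(-\Gamma z_j)_i .$$

This is a $4M^{-1/2}$-Lipschitz function of the entries of $\Gamma$. Gaussian concentration gives $\mathrm P(Y<\mathrm EY-1)\le e^{-M/32}$.

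The ball has a $(1/k)$-net with at most $(1+8k)^{3m}$ points. The number of $k$-tuples from the net is at most $\exp(3k^3\log(1+8k))=e^{o(M)}$. For large $M$, we can therefore fix $\Gamma$ so that (A.1) holds and $Y\ge\mathrm EY-1$ for all these tuples. Let $E$ be the range of $\Gamma$.

Fix $b$ with $|b|_M\le3$. Suppose that $v_j=\Gamma z_j$, $j\le k$, satisfy $|v_j|_M\le2$ and $b+v_j\ge0$, and have mutual distances greater than $r$. Then $\|z_j\|\le4$, and

$$Y(z_1,\dots,z_k)\le M^{-1}\sum_ib_i\le3.$$

Replace each $z_j$ by a nearest net point $z_j'$. By (A.1), $Y$ changes by at most $\sum_j|\Gamma(z_j-z_j')|_M\le2$, and the $z_j'$ have mutual distances at least $r/2-2/k$. Thus $\mathrm EY(z_1',\dots,z_k')\le6$.

Sudakov's inequality states that, for a standard Gaussian vector $g$ and $k$ vectors $z_j'$ at mutual distances at least $t$, one has $\mathrm E\max_j\langle g,z_j'\rangle\ge c_0t\sqrt{\log k}$, with an absolute $c_0>0$. Hence

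$$c_0(r/2-2/k)\sqrt{\log k}\le6.$$

This is impossible for $r^2=C_1/\log M$ if $C_1$ is large enough.

For this $r$, a maximal subset of $\{v\in E:|v|_M\le2,\ b+v\ge0\}$ with mutual distances greater than $r$ has fewer than $k$ elements. Its linear span is the required $E_b$. ∎
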